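# Stationary Kernels on Stiefel Manifolds: the cost of precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heat and Matérn kernels on a compact homogeneous space can be evaluated by averaging characters over the stabilizer with Monte Carlo. We determine how far this technique can be improved on the Stiefel manifolds $\mathrm V(k,n)$. We consider heat kernels at diffusion times $t\ge 4\ln n-O(1)$ and, when $k=\Omega(n)$, Matérn kernels at the corresponding length scales. For these kernels, we give a deterministic algorithm that computes $b\le\sqrt n$ bits in time $2^{O(b/\log n)}$, up to a polynomial factor. Polynomial time therefore yields order $\log^2 n$ bits, where the Monte Carlo rate yields order $\log n$. We then prove that computing $B\log^2 n$ bits is #W[1]-hard in the parameter $B$, so this order is optimal in the worst case unless FPT = #W[1]. Under the same assumption, the zonal terms of the kernel's expansion are computable in polynomial time up to degree of order $\log n$ and no further. Finally, on quotients of $\mathrm{SO}(n)$ by groups of signs, computing $B\log n$ bits is already #W[1]-hard.

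**Keywords:** Gaussian processes, kernels, homogeneous spaces, Stiefel manifolds, zonal spherical functions, parameterized complexity.

## 1 Introduction

A Gaussian process model can be used only if its kernel can be evaluated. On a compact Lie group, stationary kernels are series of characters, for which Weyl's formula is available. On a homogeneous space, zonal spherical functions take the place of characters, and there is usually no comparable formula.

Azangulov et al. (2024) address this with *generalized periodic summation*, a Monte Carlo average over the stabilizer, and test it on Stiefel manifolds. They identify it as their most expensive technique and propose space-specific algorithms as a direction for further study. In this work, we ask how much such algorithms can gain. For the length scales specified below, we answer with matching upper and lower bounds on the precision attainable in polynomial time.

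**Notation.** Throughout, $n$ is sufficiently large, $2\le r<n$, and $H$ is a closed subgroup of $\mathrm{SO}(r)$. It acts on the last $r$ coordinates of any space of dimension at least $r$. We write $\mathbb E$ for expectation, with $h$ always Haar-distributed on $H$. The norm $\|\cdot\|$ is the operator norm. The letter $C$ denotes constants that may change between occurrences and depend only on the fixed parameters $\nu,\beta$ below.

### 1.1 Heat and Matérn Kernels on Quotients of SO(n)

Equip $X=\mathrm{SO}(n)/H$ with the metric induced by the Killing form. The choice $H=\mathrm{SO}(r)$ gives $\mathrm V(k,n)$ with $k=n-r$.

A signature $\lambda$ of $\mathrm{SO}(n)$ has character $\chi_\lambda$, dimension $d_\lambda$, *degree* $|\lambda|=\sum_i|\lambda_i|$, and Laplace eigenvalue
$$\alpha_\lambda=\frac1{2(n-2)}\sum_{i\le n/2}\lambda_i(\lambda_i+n-2i).\tag{1}$$
Its *zonal trace* $\phi_\lambda(g)=\mathbb E\chi_\lambda(gh)$ is the sum of its diagonal zonal spherical functions, and satisfies $|\phi_\lambda(g)|\le\phi_\lambda(e)\le d_\lambda$. The kernels we study take the value $K_t(g_2^{-1}g_1)$ at $(g_1H,g_2H)$, where
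$$K_t(g)=\frac1{Z_t}\sum_\lambda\Psi_t(\alpha_\lambda)\,d_\lambda\,\phi_\lambda(g),\qquad K_t(e)=1 .$$
The heat kernel has smoothness $\nu=\infty$ and $\Psi_t(\alpha)=e^{-t\alpha}$. The Matérn kernel has $\nu<\infty$ and
$$\Psi_t(\alpha)=(1+t\alpha/\gamma)^{-\gamma},\qquad \gamma=\nu+\tfrac12\dim X .$$
In terms of the usual length scale $\kappa$, we have $t=\kappa^2/2$ and $t=\gamma\kappa^2/(2\nu)$, respectively.

### 1.2 The Evaluation Problem

The input consists of a rational matrix $g\in\mathrm{SO}(n)$, a rational $t$, and $r$. *Computing $b$ bits* means approximating $K_t(g)$ within $2^{-b}$. We write poly for a polynomial in $b$ and the input length. Fix $\nu\in\mathbb Q_{>0}\cup\{\infty\}$ and $\beta\ge4$.

**Assumption 1.** *We have $t\ge4\ln n-\beta$. If $\nu<\infty$, we also have $\dim X\ge n^2/\beta$.*

To interpret this range, consider the heat kernel on $\mathrm V(k,n)$ with $k=\Omega(n)$. The mean correlation of two independent uniform points is $1/Z_t$, and $Z_t\ge1+nk\,e^{-t(n-1)/(2n-4)}$. If $t-4\ln n\to-\infty$, this correlation tends to zero. If $t=4\ln n+O(1)$, it stays away from both zero and one, by Lemma 3 below. Our lower bounds for kernels use only the window
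$$\mathcal I=\big[\lceil4\ln n\rceil,\ \lceil4\ln n\rceil+1\big].$$

We measure hardness against counting $m_0$-cliques in a graph, which is #W[1]-complete (Flum and Grohe, 2004). A task with parameter $B$ is *#W[1]-hard* if cliques can be counted in time $f(m_0)\,\mathrm{poly}$ using an oracle for the task with $B\le f(m_0)$, where $f$ is computable.

Unless FPT = #W[1], such a task has no polynomial-time algorithm with $B=B(n)$, for any computable, nondecreasing, unbounded $B(n)$. The hypothesis FPT ≠ #W[1] follows from FPT ≠ W[1], and its randomized form excludes randomized algorithms. We do not use the exponential time hypothesis, whose refutation has recently been reported (see MIT Hardness Group et al., 2026).

### 1.3 Previous Work and Contributions

Gelbart (1974) describes Stiefel harmonics algebraically. A zonal trace of degree $q$ can be calculated with the Weingarten formula (Collins and Śniady, 2006), whose direct use involves $2^{\Theta(q\log q)}$ pairings. The closest algorithmic work we know is Eremeev et al. (2026), who accelerate kernel evaluation on the finite space of matchings. Their method relies on a Gelfand pair, a structure that $(\mathrm{SO}(n),\mathrm{SO}(n-k))$ lacks for $k\ge2$.

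The closest hardness results concern immanants (Bürgisser, 2000; Curticapean, 2021). On $\mathrm{SU}(n)$, these are zonal traces of degree $n$ for the complex flag manifold. For Stiefel manifolds, Lai et al. (2025) prove hardness of optimization, and Wang and Lim (2026) rule out closed-form geodesic distances. None of these results addresses kernel values at a given precision.

Under Assumption 1, we obtain the following orders for what is computable in polynomial time. Each is attained by an algorithm, and none can be improved unless FPT = #W[1], or its randomized form, holds.

| Task | Threshold | Algorithm | Lower bound |
|---|---|---|---|
| $K_t$ on Stiefel manifolds | $\log^2n$ bits | Theorem 6 | Theorem 9 |
| $\phi_\lambda$ on Stiefel manifolds, exactly | degree $\log n$ | Theorem 5 | Theorem 9 |
| $K_t$ on quotients by signs | $\log n$ bits | Proposition 4 (randomized) | Theorem 10 |

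The main obstacle to the lower bounds is that the kernel is one fixed mixture of all representations. We must extract a hard quantity from it while losing only a constant factor in the number of bits. Theorem 7 does this for an arbitrary subgroup acting on few coordinates.

## 2 Kernels as Polynomials in Traces

We regard symmetric functions as polynomials in variables $p_1,p_2,\dots$, with $\deg p_j=j$, and evaluate them on matrices by $p_j(M)=\operatorname{tr}M^j$. For a partition $\mu$, put $p_\mu=\prod_ip_{\mu_i}$. Define $z_\mu$ by $\sum_\mu p_\mu/z_\mu=\exp\sum_jp_j/j$, and let $s_\lambda$ denote the Schur functions.

Polynomials of degree at most $Q$ form a space of dimension $2^{O(\sqrt Q)}$. Products and changes of basis within it take time $2^{O(\sqrt Q)}\mathrm{poly}$.

**Result 2** (Littlewood; see Koike and Terada, 1987). *Define polynomials $o_\lambda$ by*
$$\sum_\lambda o_\lambda(p)\,s_\lambda(p')=\exp\sum_{j\ge1}\frac1j\Big(p_jp'_j-\tfrac12(p'_j)^2-\tfrac12p'_{2j}\Big).$$
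*Then $o_\lambda(g)=\chi_\lambda(g)$ for $g\in\mathrm{SO}(n)$ and $|\lambda|<n/2$.*

Let $\partial_j=\partial/\partial p_j$. Let $\xi_j$ be independent Gaussians with variance $j$, and with mean $1$ for even $j$ and $0$ for odd $j$. Comparison with Cauchy's identity gives
$$o_\lambda=\exp\Big(-\sum_j\big(\tfrac j2\partial_j^2+\partial_{2j}\big)\Big)s_\lambda,\qquad s_\lambda(p)=\mathbb E\,o_\lambda(p+\xi).\tag{2}$$
Setting all $p_j=n$ in Result 2 shows that, for $j<n/2$, the sum $\sum_{|\lambda|=j}d_\lambda s_\lambda$ is the degree-$j$ part $\Omega_j$ of
$$\Omega=\exp\sum_{j\ge1}\frac1j\Big(np_j-\tfrac12p_j^2-\tfrac12p_{2j}\Big).\tag{3}$$

We truncate the kernel by degree, writing $F_{t,Q}=\sum_{|\lambda|\le Q}\Psi_t(\alpha_\lambda)d_\lambda o_\lambda$. The next estimates are of the kind used to prove cutoff for Brownian motion (Méliot, 2014).

**Lemma 3.** *Under Assumption 1, for $1\le Q\le n^{2/3}$:*

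*(a) $1\le Z_t\le C$.*

*(b) $|Z_tK_t(g)-\mathbb EF_{t,Q}(gh)|\le CQ^{-Q/5}$ for all $g\in\mathrm{SO}(n)$.*

*(c) The coefficient of $p_\mu$ in $F_{t,Q}$ has modulus at most $2\tau^{|\mu|}/z_\mu$, where $\tau=C/n$.*

*Proof.* Appendix B. ∎

## 3 Computational Techniques

### 3.1 Periodic Summation

We first record the Monte Carlo baseline in our setting.

**Proposition 4.** *Suppose Assumption 1 holds and $H$ can be sampled in polynomial time. Then $b\le\sqrt n$ bits of $K_t(g)$ can be computed with probability $2/3$ in time $2^{O(b)}\mathrm{poly}$.*

*Proof.* Take $Q=b+O(1)$. By Lemma 3(c), $|F_{t,Q}|\le2\exp\sum_j\tau^jn/j\le C$ on $\mathrm{SO}(n)$. Thus $O(4^b)$ samples estimate $\mathbb EF_{t,Q}(gh)$ and $\mathbb EF_{t,Q}(h)$ to the required accuracy. By parts (a) and (b), we may return their ratio. ∎

### 3.2 Calculating Zonal Traces

On a Stiefel manifold, averaging over $H$ is the projection onto the kernel of the Laplacian of $H$. Laplacians of classical groups act on products of traces by cutting and joining words (Lévy, 2008; Driver et al., 2013). We use this to carry out the projection among only exponentially many expressions.

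**Theorem 5.** *Let $H=\mathrm{SO}(r)$ and $q<n/2$. Then $\mathbb Ep_\mu(gh)$ and $\phi_\lambda(g)$, for all $|\mu|,|\lambda|\le q$, can be computed exactly in time $2^{O(q)}\mathrm{poly}$.*

*Proof.* Appendix B. ∎

This result does not involve $t$. At any length scale, it evaluates the degree-$q$ truncation of the kernel, which is stationary and positive semi-definite, without sampling error.

### 3.3 Pointwise Kernel Evaluation

Lemma 3(b) calls for degree about $b/\log b$. However, the large contributions of high degree come from the part of $\operatorname{tr}(gh)$ that does not depend on $h$. We keep that part intact and expand only in the rest, which gains a factor $\sqrt n$ per degree.

**Theorem 6.** *Let $X=\mathrm V(k,n)$ and suppose Assumption 1 holds. Then $b\le\sqrt n$ bits of $K_t(g)$ can be computed deterministically in time $2^{O(b/\log n)}\mathrm{poly}$.*

*Proof.* Take $Q=b+O(1)$. Let $P$ project onto the last $r$ coordinates, and write $p_1(gh)=a+\eta$, where $a=\operatorname{tr}(g(I-P))$ and $\eta=\operatorname{tr}(ghP)$.

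The variable $\eta$ has mean zero and is $\sqrt r$-Lipschitz in $h$ for the Frobenius norm. An $L$-Lipschitz function on $\mathrm{SO}(r)$ deviates from its mean by more than $x$ with probability at most $2e^{-(r-2)x^2/(24L^2)}$ (Meckes, 2019, Theorem 5.17). Hence $\mathbb Ee^{|\eta|}\le C$. For $r=2$ this follows from $|\eta|\le2$.

Consider the polynomial
$$\Phi(z)=\mathbb E\,F_{t,Q}\big(a+z\eta,\ z^2p_2(gh),\ z^3p_3(gh),\dots\big).$$
For complex $|z|\le\sqrt n$, Lemma 3(c) gives
$$|\Phi(z)|\le2\,\mathbb E\exp\Big(\tau n+\tau\sqrt n\,|\eta|+n\sum_{j\ge2}(\tau\sqrt n)^j\Big)\le C .$$
By Cauchy's estimate, the Taylor polynomial of degree $q$ approximates $\Phi(1)=\mathbb EF_{t,Q}(gh)$ within $Cn^{-q/2}$. We may therefore take $q=O(1+b/\log n)$.

The Taylor coefficients are explicit combinations of the moments $\mathbb Ep_\mu(gh)$ with $|\mu|\le q$, which Theorem 5 supplies. Repeat the calculation at $g=e$ and divide, using Lemma 3(a,b). The total cost is $2^{O(q+\sqrt Q)}\mathrm{poly}$. The claim follows from $2\sqrt b\le\log n+b/\log n$. ∎

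## 4 Limits of Kernel Evaluation

### 4.1 From Kernel Values to Haar Moments

We now reverse the preceding calculation and recover moments of degree $q$ from $O(q\log n)$ bits of the kernel.

**Theorem 7.** *Let $H\subseteq\mathrm{SO}(r)$ be closed, and let $\ell,N\ge1$ and $q=\ell N$. Let $T$ be an $a\times a$ matrix over $\mathbb Q(i)$ with $\|T\|\le n$, where $r\le a\le n^{1/10}$ and $q\le n^{1/10}$. There is $b=O(q\log n)$ such that, given an oracle for $b$ bits of $K_t$ on $\mathrm{SO}(n)/H$ with $t\in\mathcal I$, the moment*
$$\mathbb E\big[p_\ell(Th)^N\big]$$
*can be computed within $n^{-q}$ in time $2^{O(\sqrt{b/\log b})}\mathrm{poly}$.*

*Proof.* Appendix B. ∎

The proof uses (2) to separate degrees and extrapolates each degree to time zero. This produces the series (3), whose quadratic term gives access to each $p_\ell$ separately.

### 4.2 Stiefel Manifolds

A *cubic instance* consists of a connected simple 3-regular graph on $m$ vertices, an alphabet $\Sigma$, and a binary relation on each edge. Let $\mathcal N$ be the number of assignments of symbols to vertices that satisfy all relations.

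Counting $m_0$-cliques, for $m_0\ge4$, reduces to computing $\mathcal N$ in a standard way (see Karthik et al., 2023). Take $m_0$ variables ranging over the vertices of the input graph, with an adjacency constraint for each pair. Then replace each variable by a cycle of $m_0-1$ equal copies, one per constraint. This gives $m=m_0(m_0-1)$, and $\mathcal N$ is $m_0!$ times the number of cliques. Adding isolated vertices to the input graph, we may assume that $|\Sigma|$ is large.

Orthogonal invariance hides individual coordinates, so a trace of bounded length has no direct way to test whether two indices are equal. We instead compare their binary names one bit at a time, in the spirit of the automaton arguments of Arvind and Srinivasan (2010). This is the source of the second logarithm. Put
$$L=\lceil\log_2(3m|\Sigma|)\rceil,\qquad N=\tfrac52m+3mL,\qquad S=3m|\Sigma|(L+1)\ge N .$$

**Lemma 8.** *Every cubic instance determines a polynomial $W$ of degree three in the leading $2S\times2S$ block of a real matrix, with absolute coefficient sum $S^{O(1)}$, such that:*

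*(a) If $\Gamma$ has independent standard Gaussian entries, then $\mathbb EW(\Gamma)^N=21^mN!\,\mathcal N$.*

*(b) For every perfect square $r\ge2S$, one can construct in polynomial time a matrix $T$ over $\mathbb Q(i)$, of size $21r$ and norm $O(r^2)$, with $p_{21}(Th)=W(\sqrt r\,h)$ for all $h\in\mathrm{SO}(r)$.*

*Proof.* Appendix B. ∎

**Theorem 9.** *The following tasks on $\mathrm V(k,n)$ are #W[1]-hard in the parameter $B$.*

*(a) For any fixed $\nu$, computing $B\log^2n$ bits of $K_t$, with $t\in\mathcal I$ and $k\ge n-n^{1/10}$.*

*(b) For the heat kernel, computing $B\log^2n$ bits of $K_t$, with $t\in\mathcal I$ and $k/n$ restricted to any fixed nonempty open subinterval of $(0,1)$.*

*(c) Computing $\phi_\lambda(g)$ exactly, with $|\lambda|\le B\log n$.*

*Proof.* Appendix B. ∎

All instances in (a) and (b) satisfy Assumption 1, so these bounds match Theorem 6. Part (c) matches Theorem 5.

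### 4.3 Quotients by Signs

The gain over Monte Carlo does not extend to all homogeneous spaces. Let $H$ consist of the diagonal matrices in $\mathrm{SO}(r)$. Then $X$ is the space of orthonormal bases whose last $r$ vectors are known only up to sign.

**Theorem 10.** *On these spaces, for any fixed $\nu$, computing $B\log n$ bits of $K_t$ with $t\in\mathcal I$ is #W[1]-hard in $B$.*

*Proof.* In the cubic instance built from a clique problem, orient each cycle of copies cyclically, and give the remaining edges both directions. The resulting connected digraph has $q=2m$ arcs, and every in-degree and out-degree is two. It therefore has an Euler circuit.

Take $r=m|\Sigma|+1$ and index the first $r-1$ coordinates by pairs $(v,x)$ of a vertex and a symbol. The corresponding signs in $h$ are independent and uniform. For an arc $e=(v,v')$, let $T_e$ contain the indicator matrix of its relation in block $(v,v')$ and zeros elsewhere.

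Consider the coefficient of $\prod_ey_e$ in $\mathbb Ep_q\big(\sum_ey_eT_eh\big)$. It is a sum over rooted Euler circuits with a symbol attached to each visit. Every vertex is visited twice, and averaging the signs forces its two symbols to agree. The coefficient is thus $\mathcal N$ times the number of rooted Euler circuits, which depends only on $m$.

Inclusion–exclusion recovers this coefficient from the $2^q$ integer values at $y\in\{0,1\}^q$. Theorem 7, with $\ell=q$, $N=1$ and $n=(2r)^{10}$, recovers each value from $O(m\log n)$ bits of the kernel. ∎

## 5 Conclusion

Under Assumption 1, the structure of Stiefel manifolds raises the precision attainable in polynomial time from order $\log n$ bits to order $\log^2n$ bits. Assuming clique counting is not fixed-parameter tractable, no further gain in order is possible, and no general replacement for periodic summation achieves even this one.

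These are worst-case, asymptotic statements. They leave open the cost at shorter length scales, which are the natural ones when $k=o(n)$. They also leave open whether a single length scale for each $n$ suffices for hardness.

## Appendix A. Interpolation and Integration Tools

We repeatedly use one consequence of Lagrange's formula. Recovering the coefficients of a polynomial of degree $Q$ from its values at $0,1/Q,\dots,1$ amplifies errors by at most $(4e)^Q$. For analytic functions we use the following bound.

**Lemma 11.** *Let $\Phi$ be holomorphic with $|\Phi|\le A$ on $|\zeta|\le R$. Suppose $\zeta_0$ and $D$ distinct nodes lie in $|\zeta|\le\rho\le R/2$. Then the interpolating polynomial at these nodes differs from $\Phi$ at $\zeta_0$ by at most $2A(4\rho/R)^D$.*

*Proof.* The error equals $\frac1{2\pi i}\oint_{|\zeta|=R}\frac{\Phi(\zeta)}{\zeta-\zeta_0}\prod_{j=1}^D\frac{\zeta_0-\zeta_j}{\zeta-\zeta_j}\,d\zeta$. ∎

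The dilation of Egerváry (1954) lets us evaluate kernels at contractions.

**Lemma 12.** *Let $M$ be a real $a\times a$ matrix with $a\ge r$ and $\|M\|\le1$. There is an orthogonal $g_0$ of size $(Q+2)a$ such that $p_j(g_0h)=p_j(Mh)$ for $j\le Q$ and $h\in\mathrm{SO}(r)$. For rational $M$, a rational orthogonal matrix within $2^{-b}$ of $g_0$ can be found in polynomial time.*

*Proof.* Use blocks $0,\dots,Q+1$ of size $a$, with block $0$ placed last. Send block $i$ identically to block $i+1$ for $1\le i\le Q$. Send blocks $(0,Q+1)$ to blocks $(0,1)$ by the orthogonal matrix
$$\begin{pmatrix}M&(I-MM^\top)^{1/2}\\(I-M^\top M)^{1/2}&-M^\top\end{pmatrix}.$$
A closed walk on blocks of length at most $Q$ must stay in block $0$, which gives the traces. For rounding, approximately factor $g_0$ into Householder reflections and round their normal vectors. ∎

To obtain an element of $\mathrm{SO}(n)$, we *pad* $g_0$ with one long signed cyclic permutation, choosing the sign to make the determinant one. This does not change $p_j$ when $j$ is less than the length of the cycle.

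**Lemma 13.** *In time $2^{O(\sqrt Q)}$, one can compute permutation matrices $\sigma$ of size at most $Q$ and rational weights $w_\sigma$, with $\sum|w_\sigma|\le C^Q$, such that $\mathbb Ef(\xi)=\sum_\sigma w_\sigma f(\sigma)$ for every symmetric function $f$ of degree at most $Q$.*

*Proof.* A permutation with $c_j$ cycles of length $j$ has $p_i=\sum_{j\mid i}jc_j$. Regard this as an invertible change of variables, with $\deg c_j=j$. Neither it nor its inverse increases degree. Newton's formula gives
$$f=\sum_{\mathbf m:\ \sum jm_j\le Q}(\Delta^{\mathbf m}f)(0)\prod_j\binom{c_j}{m_j}.$$
There are $2^{O(\sqrt Q)}$ terms. Each finite difference combines values at permutations of size at most $Q$, including the empty one, with total absolute weight at most $2^Q$.

Now substitute $p=\xi$ and take expectations. By Möbius inversion, the $c_j$ become jointly Gaussian with $L^2$ norms at most $\sqrt{j+1}$. Hence $\mathbb E\exp\sum_jc_j\ln(1+x_j)$ is bounded by an absolute constant on the polydisc $|x_j|\le2^{-j}$. Cauchy's estimate gives $\big|\mathbb E\prod_j\binom{c_j}{m_j}\big|\le C2^Q$. These expectations are rational and are computed by expanding in $\xi$. ∎

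**Lemma 14.** *Let $H=\mathrm{SO}(r)$. Monomials in $h$ of odd degree less than $r$ have mean zero. For $u\ge1$ and $r\ge3u^2$,*
$$\mathbb E\prod_{l=1}^{2u}h_{i_lj_l}=r^{-u}\sum_{\pi,\pi'}\delta_\pi(i)\,\delta_{\pi'}(j)\,w_{\pi\pi'}(1/r).$$
*Here $\pi,\pi'$ are pairings, and $\delta_\pi$ indicates that paired indices agree. The matrix $w(\zeta)$ is rational, satisfies $w(0)=I$, and is holomorphic with $\sum|w_{\pi\pi'}|\le2(2u)^u$ on $|\zeta|\le1/(3u^2)$.*

*Proof.* A monomial of degree less than $r$ omits a column, so its means over $\mathrm{SO}(r)$ and $\mathrm O(r)$ agree. The formula is then that of Collins and Śniady (2006), with $w$ the inverse of the matrix $G_{\pi\pi'}=\zeta^{u-\mathrm{loops}(\pi,\pi')}$. This matrix has unit diagonal and absolute row sums $\prod_{i<u}(1+2i|\zeta|)\le e^{1/3}<3/2$. Its inverse therefore has absolute row sums at most two. ∎

## Appendix B. Proofs

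### Proof of Lemma 3

Put $t_0=4\ln n-\beta$. Since $\Psi_t$ decreases in $t$, it suffices to bound the weights at $t_0$. Let $\mathcal Z(u)=\sum_\lambda d_\lambda\phi_\lambda(e)e^{-u\alpha_\lambda}$ be the heat trace of $X$.

Associate with a signature the Young diagram with rows $|\lambda_i|$. Each diagram arises at most twice, its columns have lengths $c\le n/2$, and $d_\lambda\le s_\lambda(I_n)$. By (1),
$$2\alpha_\lambda\ge\frac1n\sum_i|\lambda_i|(n+1-2i)=\sum_{\text{columns}}c\,(1-c/n)\ge|\lambda|/2.\tag{4}$$
Cauchy's identity $\sum_\lambda s_\lambda(I_n)^2x^{|\lambda|}=(1-x)^{-n^2}$ then gives
$$\mathcal Z(u)\le2(1-e^{-u/4})^{-n^2}\qquad(u>0).\tag{5}$$

For $3\ln n\le u\le4\ln n$ we need a sharper bound. Put $\theta=e^{-u/2}$, and call a column *long* if $c>n/\ln n$. If $\mu$ is the diagram formed by the other columns, Pieri's rule gives
$$s_\lambda(I_n)\le s_\mu(I_n)\prod_{\text{long}}\binom nc\le s_\mu(I_n)\prod_{\text{long}}(e\ln n)^c .$$
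By (4), each box of $\mu$ contributes a factor at most $e^2\theta$ to $e^{-u\alpha_\lambda}$. Each box in a long column contributes at most $n^{-3/4}$. Summing over the two parts separately,
$$\mathcal Z(u)\le2(1-e^2\theta)^{-n^2}\sum_{\text{partitions }\eta}\big(e^2n^{-3/4}\ln^2n\big)^{|\eta|}\le4\exp\big(8n^2e^{-u/2}\big).\tag{6}$$
For $u\ge t_0-1$, it follows that $\mathcal Z(u)\le C$. By (4) and (6), the terms with $|\lambda|>Q$ sum to at most
$$Q^{-Q/4}\,\mathcal Z(t_0-1-\ln Q)\le4Q^{-Q/4}e^{C\sqrt Q}\le CQ^{-Q/5}.$$
Since the trivial representation contributes $1$ to $Z_t$, this proves (a) and (b) for the heat kernel.

For the Matérn kernel, $\Psi_{t_0}(\alpha)=\mathbb Ee^{-U\alpha}$, where $U$ is gamma distributed with mean $t_0$ and shape $\gamma\ge n^2/(2\beta)$. It remains to show $\mathbb E[\mathcal Z(U);U<t_0-1]\le e^{-n}$, as $e^{-n}\le Q^{-Q/5}$.

We use the Chernoff bound $\Pr(U\le xt_0)\le e^{-\gamma(1-x)^2/2}$ for $0<x<1$. By (5), there is a constant $u_1$ with $\mathcal Z(u_1)\le2e^{\gamma/100}$. There are three ranges.

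* The range $3\ln n\le U<t_0-1$ contributes at most $4\exp(8\sqrt n-\gamma/(2t_0^2))$.
* The range $u_1\le U<3\ln n$ contributes at most $2e^{\gamma/100-\gamma/50}$.
* For $U<u_1$, note that $X$ is normal homogeneous and so has nonnegative curvature. On a compact manifold with nonnegative Ricci curvature, every positive solution $f$ of the heat equation satisfies $\partial_u\ln f\ge-\dim X/(2u)$ (Li and Yau, 1986). Hence $\mathcal Z(U)\le(u_1/U)^{\dim X/2}\mathcal Z(u_1)$. The density of $U$ is at most $(\gamma/t_0)^\gamma u^{\gamma-1}/\Gamma(\gamma)$, so this range contributes at most $2e^{\gamma/100}(\gamma/\nu)(eu_1/t_0)^\gamma$.

Each contribution is $o(e^{-n})$, which completes (a) and (b).

For (c), let $|\lambda|=j\le n^{2/3}$. Then (4) gives $\alpha_\lambda\ge\frac j2(1-n^{-1/3})$. Using $\ln(1+x)\ge x-x^2/2$ in the Matérn case, we obtain $\Psi_t(\alpha_\lambda)\le(\tau/n)^j$ with $\tau=C/n$.

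Let $f^\lambda$ count the standard tableaux of shape $\lambda$. The coefficient of $p_\mu$ in $s_\lambda$ has modulus at most $f^\lambda/z_\mu$, and $\sum_{|\lambda|=j}f^\lambda s_\lambda(I_n)=n^j$. So $\sum_{|\lambda|\le Q}\Psi_t(\alpha_\lambda)d_\lambda s_\lambda$ is dominated coefficientwise by $E=\exp\sum_j\tau^jp_j/j$. By (2), $F_{t,Q}$ is dominated by
$$\exp\Big(\sum_j\big(\tfrac j2\partial_j^2+\partial_{2j}\big)\Big)E=(1-\tau^2)^{-1}E.\qquad∎$$

### Proof of Theorem 5

Let $P$ project onto the last $r$ coordinates. Let $J$ range over the matrices $E_{ij}-E_{ji}$ with $i<j$ among those coordinates. Define
$$\mathcal Lf(v)=\sum_J\frac{d^2}{dx^2}f(ve^{xJ})\Big|_{x=0}.$$
Direct expansion gives
$$\sum_JJAJ=PA^\top P-\operatorname{tr}(PA)P,$$
$$\sum_J\operatorname{tr}(JA)\operatorname{tr}(JA')=\operatorname{tr}(PAPA'^\top)-\operatorname{tr}(PAPA').$$

Suppose $|\mu|=q$. Consider products of traces of words in $v,v^\top,P$ with exactly $q$ letters from $\{v,v^\top\}$, simplified using $P^2=P$ and $\operatorname{tr}P=r$. There are at most $8^q$ of them: each such letter is transposed or not, is followed by $P$ or not, and ends a trace or not. By the two identities, $\mathcal L$ maps each product to a combination of $O(q^2)$ such products, with integer coefficients of polynomial size.

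The function $h\mapsto p_\mu(gh)$ is a sum of matrix coefficients of $(\mathbb C^n)^{\otimes q}$, whose $\mathrm{SO}(r)$-constituents have degree at most $q$. On a constituent $\lambda$, the operator $-\mathcal L$ acts by $\sum_i\lambda_i(\lambda_i+r-2i)$. This is an integer in $[0,q(q+r)]$ that vanishes only for the trivial representation. Therefore
$$\mathbb Ep_\mu(gh)=\Big[\prod_{j=1}^{q(q+r)}(1+\mathcal L/j)\,p_\mu\Big](g).$$
We apply these polynomially many factors to a list of at most $8^q$ coefficients, whose bit lengths remain polynomial, and evaluate at $g$. Finally, expand $o_\lambda$ in the $p_\mu$ and use Result 2. ∎

### Proof of Theorem 7

We choose integers $D=O(q)$ and $2q\le Q\le n^{1/8}$ at the end. Put $\delta=Q^{-Q/5}$ and $b=\lceil Q\log_2Q\rceil$. Until that choice, implied constants do not depend on $D$ or $Q$.

Let $M$ be a rational contraction of size at most $3n^{1/8}$. Its dilation $g_0$ has size at most $n^{1/3}$. Round it with sufficient polynomial precision, pad it, and query the oracle. By Lemmas 3 and 12, we obtain
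$$Z_t^{-1}\,\mathbb EF_{t,Q}(Mh)\quad\text{within }C\delta.\tag{7}$$
From now on, $M$ has size at most $a+q$.

*Step 1: separating degrees.* Apply (7) to $\sigma\oplus zM$ for $z\in[0,1]$, and sum with the weights of Lemma 13. By (2), this gives, within $C^Q\delta$,
$$Z_t^{-1}\sum_{j\le Q}z^jA_j(t),\qquad A_j(t)=\sum_{|\lambda|=j}\Psi_t(\alpha_\lambda)\,d_\lambda\,\mathbb Es_\lambda(Mh).$$
Interpolate in $z$. The constant coefficient is $Z_t^{-1}\ge1/C$, and we divide by it. Since
$$\sum_{|\lambda|=j}d_\lambda|s_\lambda(Mh)|\le\sum_{|\lambda|=j}s_\lambda(I_n)^2\le n^{2j},\tag{8}$$
we obtain each $A_j(t)$ with $j\le2q$ within $n^{4q}C^Q\delta$.

*Step 2: removing the spectral weights.* By (1), for $|\lambda|=j$ we have $\alpha_\lambda=j/2+\epsilon_\lambda$ with $|\epsilon_\lambda|\le j^2/n$. Moreover,
$$\Psi_t(\alpha_\lambda)=\Psi_t(j/2)\,\Psi_v(\epsilon_\lambda),\qquad v=\frac t{1+tj/(2\gamma)},$$
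with $v=t$ for the heat kernel. Dividing by $\Psi_t(j/2)\ge n^{-3j}$ gives values of
$$\Phi_j(v)=\sum_{|\lambda|=j}\Psi_v(\epsilon_\lambda)\,d_\lambda\,\mathbb Es_\lambda(Mh).$$
On the complex disc $|v|\le\sqrt n$ we have $|v\epsilon_\lambda|\le1$. By (8), $\Phi_j$ is holomorphic there and bounded by $Cn^{4q}$.

Take $D$ values of $t\in\mathcal I$ spaced by $1/D$. Their images $v$ lie in $[0,5\ln n]$ and are at least $1/(2D)$ apart. The Lagrange weights at zero therefore have absolute sum at most $n^D$. By Lemma 11, we obtain $\Phi_j(0)=\mathbb E\Omega_j(Mh)$, for $j\le2q$, within
$$Cn^{4q-D/3}+n^{D+O(q)}C^Q\delta.\tag{9}$$

*Step 3: isolating one power sum.* Let $A$ be a rational $a\times a$ contraction. For $0\le c\le N$, let $\sigma_c$ be a permutation matrix consisting of $c$ cycles of length $\ell$. By (3), as formal series in $z$ and $w$,
$$\frac{\Omega(w\sigma_c\oplus zAh)}{\Omega(w\sigma_c)}=\Omega(zAh)\exp\Big(-c\sum_{i\ge1}\frac{(zw)^{i\ell}}i\,p_{i\ell}(Ah)\Big).$$
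Only the constant term of $\Omega(zAh)$ contributes to the coefficient of $z^qw^q$ on the right. That coefficient is a polynomial in $c$ of degree at most $N$, in which $c^N$ has coefficient $(-p_\ell(Ah))^N/N!$. Its $N$th finite difference in $c$ is therefore $(-p_\ell(Ah))^N$.

To compute the expected left side through total degree $2q$, apply Step 2 to $M=\sigma_c\oplus zA$ and interpolate in $z$. Homogeneity of $\Omega_j$ supplies the powers of $w$. The known series $1/\Omega(w\sigma_c)$ is bounded on $|w|\le n^{-2}$, so its $j$th coefficient is $O(n^{2j})$. We thus obtain $\mathbb Ep_\ell(Ah)^N$, with the error (9) amplified by $n^{O(q)}$.

*Step 4: complex matrices.* Take $A=(\operatorname{Re}T+x\operatorname{Im}T)/(2n)$ for $x\in[0,1]$. The moment is a polynomial in $x$ of degree at most $q$. Interpolate, evaluate at $x=i$, and multiply by $(2n)^q$. This costs another factor $n^{O(q)}$.

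*Choice of parameters.* Choose $D$ to be a sufficiently large constant multiple of $q$. Then let $Q$ be the least integer with $Q^{Q/5}\ge C^Qn^{C'q}$, for a sufficiently large constant $C'$. The total error is at most $n^{-q}$.

We have $Q\log Q=\Theta(q\log n)$, so $b=O(q\log n)$ and $Q\le n^{1/8}$. The latter bound and the definition of $Q$ give $Q\ge2q$. The running time is $2^{O(\sqrt Q)}\mathrm{poly}$, and $Q=O(b/\log b)$. ∎

### Proof of Lemma 8

A *label* is a triple $\alpha=(v,e,x)$, where $v$ is an endpoint of the edge $e$ and $x\in\Sigma$. Give the labels distinct binary names $\alpha_1\cdots\alpha_L$. We index $S\times S$ matrices by pairs $(\alpha,l)$, where $0\le l\le L$ is the *level*. Define four such matrices.

* $\Pi$ cyclically permutes the three labels $(v,\cdot,x)$ at level $L$, for each $v$ and $x$, and vanishes on other levels.
* $R$ is supported on level $0$. Orient every edge once. For $e=(v,v')$, the entry between $(v,e,x)$ and $(v',e,x')$ is $1$ if $(x,x')$ satisfies the relation. All other entries vanish.
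* For $j\in\{0,1\}$, $A_j$ sends the basis vector $(\alpha,l)$ to $(\alpha,l+1)$ if $l<L$ and $\alpha_{l+1}=j$, and to zero otherwise.

Let $U$ have columns $e_{2j-1}+ie_{2j}$ for $1\le j\le S$. Put $Y=\frac12U^\top\Gamma U$, let $\bar Y$ be its entrywise conjugate, and define $W=W_1+W_2+W_3$ by
$$W_1=7\operatorname{tr}\big((\Pi Y)^3\big),\qquad W_2=\operatorname{tr}(R\bar YR^\top\bar Y),\qquad W_3=\sum_{j=0}^1\operatorname{tr}(A_jYA_j^\top\bar Y).$$
The coefficient bound is immediate. Explicitly,
$$W_3=\sum_{l,l'<L}\ \sum_{\alpha_{l+1}=\alpha'_{l'+1}}Y_{(\alpha,l),(\alpha',l')}\,\bar Y_{(\alpha',l'+1),(\alpha,l+1)}.$$

*(a)* For Gaussian $\Gamma$, the entries of $Y$ are independent standard complex Gaussians. Consider a term $W_1^{n_1}W_2^{n_2}W_3^{n_3}$ of $W^N$ with nonzero mean. Invariance under $Y\mapsto e^{i\theta}Y$ gives $3n_1=2n_2$. Invariance under multiplying the entries at levels $(l,l')$ by $e^{i\theta(l+l')}$ gives $n_3=3Ln_1$. Hence $(n_1,n_2,n_3)=(m,3m/2,3mL)$.

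Apply Wick's formula. Each of the $3m$ factors $Y_{(\alpha,L),(\alpha',L)}$ in $W_1^m$ starts a chain of pairings. The chain passes through exactly $L$ copies of $W_3$, descending one level each time, and ends in $W_2$. These chains use all copies of $W_3$, which can be assigned to their positions in $n_3!$ ways.

A chain has weight one if all bits of $\alpha$ and $\alpha'$ agree, and zero otherwise. Only diagonal entries survive, and so
$$\mathbb E\,W_1^{n_1}W_2^{n_2}W_3^{n_3}=n_3!\;\mathbb E\Big[\Big(21\sum_{v,x}\prod_{e\ni v}y_{(v,e,x)}\Big)^{n_1}\Big(\sum_{\alpha,\alpha'}R_{(\alpha,0),(\alpha',0)}\,\bar y_\alpha\bar y_{\alpha'}\Big)^{n_2}\Big],$$
with independent standard complex Gaussians $y_\alpha$.

In a contributing monomial, each vertex is selected as often as each incident edge. By connectedness, every vertex and edge is selected exactly once. The selected symbols must then form a satisfying assignment. The right side is therefore $21^mn_1!\,n_2!\,n_3!\,\mathcal N$. Multiplying by the multinomial coefficient proves (a).

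*(b)* Define $r\times r$ matrices, for $j\in\{0,1\}$, by
$$\Theta_7=\tfrac{\sqrt r}2U\Pi U^\top,\qquad\Theta_{8+j}=\tfrac r{84}\bar UA_jU^\top,\qquad\Theta_{13-j}=UA_j^\top\bar U^\top,$$
$$\Theta_{10}=\tfrac r{84}\bar UR\bar U^\top,\qquad\Theta_{11}=\bar UR^\top\bar U^\top.$$
Let $T$ have blocks $0,\dots,20$ of size $r$, with block $0$ placed last. It sends block $j\ge1$ identically to block $j-1$. For $7\le j\le13$, it sends block $0$ to block $j-1$ by $\Theta_j$. Since $\|R\|\le r$, we have $\|T\|=O(r^2)$.

A closed walk decomposes into excursions from block $0$, and an excursion of length $j$ has weight $\Theta_jh$. The only partitions of $21$ into parts between $7$ and $13$ are $7+7+7$, $8+13$, $9+12$ and $10+11$. Counting starting positions gives
$$p_{21}(Th)=7\operatorname{tr}\big((\Theta_7h)^3\big)+21\sum_{j=8}^{10}\operatorname{tr}(\Theta_jh\,\Theta_{21-j}h)=W(\sqrt r\,h).\qquad∎$$

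### Proof of Theorem 9

*(a)* Apply Lemma 14 to the monomials of $W^N$. For $r\ge7N^2$, it gives $\mathbb EW(\sqrt r\,h)^N=\Phi(1/r)$, where $\Phi$ is holomorphic and bounded by $S^{O(N)}$ on $|\zeta|\le1/(7N^2)$. At $\zeta=0$ the formula reduces to Wick's, so $\Phi(0)=21^mN!\,\mathcal N$.

Take $r_j=j^2S^{2c}$ for $1\le j\le N$, where $c\ge5$ is a large absolute integer. By Lemma 11, interpolation at the points $1/r_j$ approximates $\Phi(0)$ within $1/4$. The Lagrange weights are $\prod_{l\ne j}j^2/(j^2-l^2)$, with absolute sum at most $N^{2N}$.

Put $n=(21r_N)^{10}=S^{O(1)}$ and $q=21N=O(m\log n)$. By Lemma 8(b) and Theorem 7, we obtain every $\Phi(1/r_j)$ within $n^{-q}$ from $b=O(m\log^2n)$ bits of the kernel on $\mathrm V(n-r_j,n)$. Rounding then gives $\mathcal N$.

The running time is
$$2^{O(\log n\,\sqrt{m/\log\log n})}\,\mathrm{poly}.$$
The first factor is polynomial in $n$ when $\log\log n\ge m$, and is bounded by a computable function of $m$ otherwise. This proves (a).

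*(b)* We simulate the oracle used in (a). Its queries are padded matrices $g_0$ of size at most $n^{1/3}$, with $r=n^{\Omega(1)}$ and $r\ge S^{10}$, at precision $b=O(S\log S)$. Step 1 of the proof of Theorem 7 divides out the factor $Z_t^{-1}$, so it suffices to supply $Z_tK_t$.

Let $Q'=O(b)$ be chosen below, so that $Q'^4\le r$. For integers $r'\ge r$, define
$$\Xi(1/r')=\int_{\mathrm{SO}(r')}F_{t,Q'}\big((g_0\oplus I_{r'-r})h\big)\,dh .$$
For the heat kernel, $F_{t,Q'}$ does not depend on $r'$. By Lemma 3(b), we need to approximate $\Xi(1/r)$.

We claim that $\Xi$ extends holomorphically to $|\zeta|\le Q'^{-2}$ with $|\Xi|\le C$. Consider one term $p_\mu$, let $P$ project onto the last $r'$ coordinates, and write $h=(I-P)+PhP$. This gives $2^{|\mu|}$ summands.

By Lemma 14, each summand has a mean that is a combination of products of at most $|\mu|$ traces. These are traces of words in $g_0\oplus I$, its transpose, $P$ and $I-P$. Each equals $x$ or $x+r'-r$, where $|x|\le n^{1/3}$ and $x$ does not depend on $r'$. So the mean of $p_\mu$ is rational in $\zeta=1/r'$ and holomorphic for $0<|\zeta|\le Q'^{-2}$.

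On the boundary circle, the coefficients of each combination have absolute sum at most two. The mean of $p_\mu$ is therefore at most $2(6n^{1/3})^{|\mu|}$ in modulus there.

To exclude a pole at zero, recall that the joint moments of the $p_j(h)$ of degree at most $r'/2$ equal those of the $\xi_j$ (Diaconis and Shahshahani, 1994; Diaconis and Evans, 2001). As $r'\to\infty$ with $g_0$ fixed, $p_j((g_0\oplus I)h)-p_j(h)$ stays bounded, because the two orthogonal matrices differ by a matrix of bounded rank. Hence the mean of $p_\mu$ stays bounded. The maximum principle and Lemma 3(c) now prove the claim.

Choose $D$ consecutive integers $r'$ with $(n-r')/n$ in the prescribed interval. Each $\Xi(1/r')$ equals, within $CQ'^{-Q'/5}$, the value of $Z_tK_t$ on $\mathrm V(n-r',n)$ at the padded matrix $g_0\oplus I_{r'-r}$. The oracle gives $K_t$. By the moment identity and (2), $\phi_\lambda(e)=s_\lambda(I_{n-r'})$ for $|\lambda|\le Q'$. Thus we can compute $Z_t$ to the same accuracy in time $2^{O(\sqrt{Q'})}\mathrm{poly}$.

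Interpolate from these nodes to $1/r$. Lemma 11 bounds the interpolation error by $C(4Q'^2/r)^D=n^{-\Omega(D)}$, and the Lagrange weights have absolute sum at most $n^{2D}$. It suffices to take $D=O(b/\log n)$, then $Q'$ with $Q'\log Q'=O(b)$, and to query $O(b)$ bits. The parameter and running-time bounds of (a) are preserved.

*(c)* Follow (a), replacing Theorem 7 by a direct calculation. Expand $p_{21}^N$ in the basis $\{o_\lambda:|\lambda|\le q\}$. For a rational contraction $A$, Lemma 12 with $Q=q$ then expresses $\mathbb Ep_{21}(Ah)^N$, to any polynomial number of bits, through $2^{O(\sqrt q)}$ zonal traces of degree at most $q=O(m\log n)$. Step 4 of the proof of Theorem 7 passes from $A$ to $T$, and the rest of (a) is unchanged. ∎
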